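\documentclass[10pt,reqno]{amsart}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\F}{\mathbb F}
\newcommand{\M}{\mathcal M}
\newcommand{\dd}{\mathrm d}

\begin{document}

\title[Unitary Averaging and the Blaschke--Petkantschin Formula]
{Unitary Averaging and a Short Proof of the Real, Complex and Quaternion
Blaschke--Petkantschin Formula}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
P.~J.~Forrester [arXiv:1701.04505] obtained the Blaschke--Petkantschin
formula for $N\le n$ vectors in $\R^n$, $\C^n$ or $\mathbb H^n$ from the
Jacobian of the matrix polar decomposition. We give a short proof, for all
three cases and with the exact constant, in which the only non-linear change
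of variables is to polar coordinates for a radial function of one vector.
The integrand is averaged over the unitary group, and the vectors are then
moved one at a time into a single fixed subspace. The affine formula follows
by translation. We also include a direct proof of the matrix polar
integration formula along the same lines.
\end{abstract}

\maketitle

\section{Introduction}\label{s1}

One of the most elementary facts about volume is that it equals base times
height. To put this in matrix form, let $\F$ be $\R$, $\C$ or $\mathbb H$,
of real dimension $\beta=1$, $2$ or $4$. Give the space $\F^n$ of column
vectors the inner product $x^\dagger y$, with scalars acting on the right,
and let $\M_{n\times N}$ be the set of $n\times N$ matrices over $\F$. For
$M=[x_1,\dots,x_N]\in\M_{n\times N}$, let $h_j$ be the distance from $x_j$
to the span of $x_1,\dots,x_{j-1}$, and put $\Delta(M)=h_1\cdots h_N$. Thus
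appending a column $x$ to a matrix $Y$ gives
\begin{equation}\label{bh}
\Delta([Y,x])=\Delta(Y)\operatorname{dist}(x,\operatorname{span}Y).
\end{equation}

The same quantity is a determinant,
\begin{equation}\label{gram}
\Delta(M)=(\det M^\dagger M)^{1/2}.
\end{equation}
For $\beta=4$, $\det M^\dagger M$ means, as in \cite{Fo17}, the non-negative
square root of the determinant of its $2N\times2N$ complex representation.
Both sides of \eqref{gram} vanish if the columns are dependent. Otherwise
Gram--Schmidt orthogonalisation gives $M=QT$, with $Q^\dagger Q=I_N$ and $T$
upper triangular with diagonal $h_1,\dots,h_N$, and \eqref{gram} follows from
$M^\dagger M=T^\dagger T$. (For $\beta=4$ each $h_j$ occurs twice on the
diagonal of the complex representation of $T$.)

The Blaschke--Petkantschin formula says that a power of $\Delta$ is the
weight which appears when $N$ vectors are integrated first within a subspace,
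and then over all subspaces. For $1\le N\le n$ and $g$ integrable it reads
\begin{multline}\label{BP}
\int_{\M_{n\times N}}g(M)\,(\dd M)\\
=\int_{G_{N,n}}\dd\omega\int_{\M_{N\times N}}
g(AM)\,(\det M^\dagger M)^{\beta(n-N)/2}\,(\dd M).
\end{multline}
Here $(\dd M)$ is Lebesgue measure, $G_{N,n}$ is the Grassmannian of
$N$-dimensional subspaces of $\F^n$, and the columns of $A$ are an
orthonormal basis of the subspace. The measure $\dd\omega$ is unitarily
invariant, with total mass
\begin{equation}\label{vol}
\operatorname{vol}G_{N,n}
=\prod_{j=1}^N\frac{\sigma_{\beta(n-j+1)}}{\sigma_{\beta(N-j+1)}},
\qquad \sigma_d=\frac{2\pi^{d/2}}{\Gamma(d/2)},
\end{equation}
$\sigma_d$ being the area of the unit sphere in $\R^d$.

The real case goes back to Blaschke \cite{Bl35}, Petkantschin \cite{Pe36} and
Miles \cite{Mi71}. The statement \eqref{BP} for all three values of $\beta$
is the main result of Forrester \cite[Prop.~4]{Fo17}. Following Moghadasi
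\cite{Mo12}, he deduces it from the Jacobian of the matrix polar
decomposition, which also underlies the later proofs of Rubin \cite{Ru18} and
Sharifitabar \cite{Sh20} in the real case. A second method, due to M\o ller
\cite{Mo85}, appeals to the uniqueness of relatively invariant measures; see
Saroglou and Wannerer \cite[Th.~5.2]{SaW24} for the three number fields. A
third is an induction over flags of subspaces, as in Schneider and Weil
\cite[Th.~7.2.1]{SW08}.

Our purpose is to prove \eqref{BP}, constant included, without a matrix
Jacobian, a uniqueness theorem or measures on flags. Apart from Fubini's
theorem and the existence of Haar measure on a compact group, we need only
\eqref{bh} and the integral of a radial function. Section~\ref{s2} treats
unitarily invariant $g$ by a short induction. In Section~\ref{s3} we observe
that \eqref{BP} is this special case applied to the average of $g$, compare
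the argument with the earlier ones, and pass to the affine version
\cite[Prop.~5]{Fo17}. In Section~\ref{s4} the same method is applied to the
matrix polar integration formula \cite[Prop.~1]{Fo17} and to some moments of
Gaussian determinants. Nothing in that section is used in proving \eqref{BP}.

\section{Decomposition of Measure Implied by Unitary Invariance}\label{s2}

Let $\mathcal U_n$ be the compact group of $n\times n$ matrices over $\F$
with $U^\dagger U=I_n$. We call a function on $\M_{n\times N}$
\emph{invariant} if $g(UM)=g(M)$ for all $M$ and all $U\in\mathcal U_n$.
Since orthonormal lists extend to orthonormal bases, any two such lists of
equal length are related by an element of $\mathcal U_n$. In particular, two
vectors of equal length orthogonal to a subspace $L$ are related by an
element of $\mathcal U_n$ which fixes $L$ pointwise.

Subspaces of $\F^n$ carry their Euclidean Lebesgue measure. For integers
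$d\ge e\ge1$ and a Borel function $\varphi\ge0$ we have
\begin{equation}\label{rad}
\int_{\R^d}\varphi(\|z\|)\,\dd z
=\frac{\sigma_d}{\sigma_e}\int_{\R^e}\varphi(\|z\|)\,\|z\|^{d-e}\,\dd z,
\end{equation}
since both sides equal $\sigma_d\int_0^\infty\varphi(r)r^{d-1}\,\dd r$.

We now iterate \eqref{rad}. For the induction it is important that the
dimension $k$ of the subspace is not tied to the number $N$ of vectors. Fix
$1\le k\le n$, regard $\F^k$ as a subspace of $\F^n$ by appending zeros, so
that $\M_{k\times N}\subset\M_{n\times N}$, and set
\[
c_N=\prod_{j=1}^N\frac{\sigma_{\beta(n-j+1)}}{\sigma_{\beta(k-j+1)}}
\qquad(0\le N\le k).
\]
Empty products and zeroth powers equal $1$, and $0\cdot\infty=0$.

\begin{proposition}\label{P1}
Let $0\le N\le k\le n$, and let $g:\M_{n\times N}\to[0,\infty]$ be Borel and
invariant. Then
\begin{equation}\label{inv}
\int_{\M_{n\times N}}g(M)\,(\dd M)
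=c_N\int_{\M_{k\times N}}g(M)\,\Delta(M)^{\beta(n-k)}\,(\dd M).
\end{equation}
\end{proposition}

\begin{proof}
There is nothing to prove if $k=n$ or $N=0$. Let $k<n$, use induction on $N$,
and write $M=[Y,x]$. The function $G(Y)=\int_{\F^n}g([Y,x])\,\dd x$ is
invariant, because $g$ and $\dd x$ are. By the induction hypothesis,
\begin{equation}\label{ih}
\int_{\M_{n\times N}}g(M)\,(\dd M)
=c_{N-1}\int_{\M_{k\times(N-1)}}G(Y)\,\Delta(Y)^{\beta(n-k)}\,(\dd Y).
\end{equation}

Only those $Y$ with $\Delta(Y)>0$ contribute. The columns of such a $Y$ span
a subspace $L\subset\F^k$ of dimension $N-1$. Write $x=y+z$ with $y\in L$ and
$z\in L^\perp$. Invariance under the unitary matrices fixing $L$ pointwise
shows that $g([Y,y+z])$ depends on $z$ only through
$\|z\|=\operatorname{dist}(x,L)$. We may therefore use \eqref{rad} to move
the integral over $z$ from $L^\perp$, of real dimension $\beta(n-N+1)$, to
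$L^\perp\cap\F^k$, of real dimension $\beta(k-N+1)\ge1$. Integrating also
over $y$ gives
\[
G(Y)=\frac{\sigma_{\beta(n-N+1)}}{\sigma_{\beta(k-N+1)}}
\int_{\F^k}g([Y,x])\operatorname{dist}(x,L)^{\beta(n-k)}\,\dd x.
\]
Insert this in \eqref{ih} and use \eqref{bh} to obtain \eqref{inv}.
\end{proof}

\begin{remark}\label{R2}
For $k=N$ the identity \eqref{inv} appears as \cite[Cor.~3]{Fo17}, and in the
real case also as \cite[Th.~2.1]{Sh20}; both derive it from the polar
decomposition. Splitting each vector along and across the span of its
predecessors is a classical device. It is the basis of the work of Wishart
\cite{Wi28} and Bartlett \cite{Ba33} on sample covariance matrices, and of
the derivation of the Baikov representation of Feynman integrals
\cite[\S9]{Gr11}.
\end{remark}

\section{Blaschke--Petkantschin Formula}\label{s3}

\subsection{Blaschke--Petkantschin Formula --- Linear Version}

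Let $\dd U$ be the Haar probability measure on $\mathcal U_n$. For a Borel
function $g\ge0$ on $\M_{n\times N}$ put
$\bar g(M)=\int_{\mathcal U_n}g(UM)\,\dd U$. This function is Borel and
invariant, and since $M\mapsto UM$ preserves Lebesgue measure,
\begin{equation}\label{av}
\int_{\M_{n\times N}}\bar g(M)\,(\dd M)=\int_{\M_{n\times N}}g(M)\,(\dd M).
\end{equation}
The invariant probability measure $\nu$ on $G_{k,n}$ is given by
\begin{equation}\label{nu}
\int_{G_{k,n}}\psi(S)\,\dd\nu(S)=\int_{\mathcal U_n}\psi(U\F^k)\,\dd U.
\end{equation}
(Any invariant probability measure satisfies \eqref{nu}: replace $\psi(S)$ on
the left by $\int\psi(US)\,\dd U$, which by transitivity does not depend on
$S$.)

For $S\in G_{k,n}$, let $A$ be an $n\times k$ matrix whose columns are an
orthonormal basis of $S$. The inner integral in \eqref{lin} below is the
integral of $g\,\Delta^{\beta(n-k)}$ over $S^N$, so the choice of $A$ is
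immaterial.

\begin{proposition}\label{P3}
Let $1\le N\le k\le n$, and let $g$ on $\M_{n\times N}$ be non-negative and
Borel, or integrable. Then
\begin{multline}\label{lin}
\int_{\M_{n\times N}}g(M)\,(\dd M)\\
=c_N\int_{G_{k,n}}\dd\nu(S)\int_{\M_{k\times N}}
g(AM)\,\Delta(M)^{\beta(n-k)}\,(\dd M).
\end{multline}
In particular \eqref{BP} holds, with the normalisation \eqref{vol}.
\end{proposition}

\begin{proof}
Let $g\ge0$ be Borel. For $S=U\F^k$ take $A$ to be the first $k$ columns of
$U$. By \eqref{nu} and Fubini's theorem the right hand side of \eqref{lin} is
\[
c_N\int_{\M_{k\times N}}\bar g(M)\,\Delta(M)^{\beta(n-k)}\,(\dd M),
\]
and by \eqref{inv} and \eqref{av} this equals the left hand side.

Taking $g$ to be an indicator function shows that Lebesgue null sets are
negligible on both sides, so the integrable case follows on splitting $g$
into its positive and negative parts. For $k=N$ we have
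$c_N\,\dd\nu=\dd\omega$, and \eqref{gram} turns \eqref{lin} into \eqref{BP}.
\end{proof}

\begin{remark}
For $\beta=1$ the version with $k\ge N$ is \cite[Th.~2.2]{Ru18}, where
complex and quaternion analogues are anticipated. Reduction to invariant
integrands by averaging is also a familiar step; see for example
\cite[Lemma~3.1]{DKT24}. What we propose is its combination with an induction
inside one fixed subspace. This saves the following work in the three methods
recalled in the Introduction.

(i) The inductive proof in \cite[\S7.2]{SW08} is the closest to ours, and it
too rests on polar coordinates and \eqref{bh}. There the subspace grows with
the number of vectors. Each step therefore needs an integration formula over
the subspaces containing a given one, and a theorem interchanging the two
invariant integrations over a flag. After averaging, neither is required.

(ii) The invariance proof needs the uniqueness theorem for relatively
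invariant measures under a non-compact group, and the transformation law of
both sides under that group. It yields the formula only up to a constant. A
standard way to find the constant is to insert a Gaussian and integrate out
the columns one at a time. The proof of Proposition~\ref{P1} shows that this
last computation works for every invariant function, so the steps before it
can be omitted.

(iii) The polar decomposition proof takes formula \eqref{pol} below as input,
uses it in two different dimensions, and passes from frames to subspaces. The
elementary derivation of \eqref{pol} given below already contains the steps
of our proof, together with a further change of variables to the entries of
$M^\dagger M$.
\end{remark}

\subsection{Blaschke--Petkantschin Formula --- Affine Version}

The passage to $N+1$ points in an affine subspace is the usual one
\cite{Mi71,Fo17,Ru18}: one of the points is taken as origin.

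\begin{proposition}
Let $1\le N\le k\le n$, and let $g$ on $(\F^n)^{N+1}$ be non-negative and
Borel, or integrable. Then
\begin{multline}\label{aff}
\int_{(\F^n)^{N+1}}g(x_0,\dots,x_N)\prod_{j=0}^N\dd x_j
=c_N\int_{G_{k,n}}\dd\nu(S)\int_{S^\perp}\dd r
\int_{(\F^k)^{N+1}}\prod_{j=0}^N\dd v_j\\
\times g(Av_0+r,\dots,Av_N+r)\,
\Delta\big([v_j-v_0]_{j=1}^N\big)^{\beta(n-k)}.
\end{multline}
\end{proposition}

\begin{proof}
As before it suffices to take $g\ge0$ Borel. For fixed $x_0$, apply
\eqref{lin} to the $N$ vectors $x_j-x_0$. With $M=[m_1,\dots,m_N]$ the left
hand side becomes
\begin{multline*}
c_N\int_{G_{k,n}}\dd\nu(S)\int_{\F^n}\dd x_0\int_{\M_{k\times N}}(\dd M)\\
\times g(x_0,x_0+Am_1,\dots,x_0+Am_N)\,\Delta(M)^{\beta(n-k)}.
\end{multline*}
Write $x_0=Av_0+r$ with $r\in S^\perp$, so that $\dd x_0=\dd v_0\,\dd r$, and
put $v_j=v_0+m_j$.
\end{proof}

For $k=N$ the weight in \eqref{aff} is
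$|\det[v_j-v_0]_{j=1}^N|^{\beta(n-N)}$ and $c_N\,\dd\nu=\dd\omega$, which
gives \cite[Prop.~5]{Fo17}.

\section{Applications}\label{s4}

\subsection{The Matrix Polar Integration Formula}

Although we have not needed it, the starting point of \cite{Fo17} can be
reached by the same two steps. Averaging reduces it to finding the
distribution of $M^\dagger M$, and the induction is then the classical one of
Remark~\ref{R2}; see also \cite{GS02}.

Let $\mathcal V_{N,n}=\{Q\in\M_{n\times N}:Q^\dagger Q=I_N\}$, and let
$(Q^\dagger\dd Q)$ be its $\mathcal U_n$-invariant measure, normalised as in
\cite{Fo17} to have mass $\prod_{j=1}^N\sigma_{\beta(n-j+1)}$. Let
$\mathcal P_N$ be the cone of positive definite Hermitian $N\times N$
matrices over $\F$, and let $(\dd W)$ be Lebesgue measure in the entries on
and above the diagonal. The singular matrices form a null set, so the
semi-definite cone would serve equally well. Put $a_N=\beta(n-N+1)/2-1$.

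\begin{proposition}
Let $1\le N\le n$, and let $g$ on $\M_{n\times N}$ be non-negative and Borel,
or integrable. Then
\begin{multline}\label{pol}
\int_{\M_{n\times N}}g(M)\,(\dd M)\\
=2^{-N}\int_{\mathcal V_{N,n}}(Q^\dagger\dd Q)
\int_{\mathcal P_N}g(QW^{1/2})\,(\det W)^{a_N}\,(\dd W).
\end{multline}
\end{proposition}

\begin{proof}
Take $g\ge0$ Borel, and discard the null set of matrices with dependent
columns. Put $f(W)=\bar g(W^{1/2})$, with zero rows appended to $W^{1/2}$.
The matrix $M(M^\dagger M)^{-1/2}$ has orthonormal columns, so invariance
gives $\bar g(M)=f(M^\dagger M)$. As in \eqref{nu}, the normalised measure on
$\mathcal V_{N,n}$ is the distribution of the first $N$ columns of $U$. By
\eqref{av} it is therefore enough to show that, for every Borel $f\ge0$,
\begin{equation}\label{wis}
\int_{\M_{n\times N}}f(M^\dagger M)\,(\dd M)
=\prod_{j=1}^N\frac{\sigma_{\beta(n-j+1)}}2
\int_{\mathcal P_N}f(W)\,(\det W)^{a_N}\,(\dd W).
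\end{equation}

We use induction on $N$, the case $N=0$ being trivial. Write $M=[Y,x]$, put
$V=Y^\dagger Y$, and let $Y=BT$ be the Gram--Schmidt factorisation. Write
$x=Bt+z$ with $t\in\F^{N-1}$ and $B^\dagger z=0$, and let $s=\|z\|^2$. Then
\[
W=M^\dagger M=\begin{bmatrix}V&b\\ b^\dagger&w\end{bmatrix},
\qquad b=T^\dagger t,\quad w=\|t\|^2+s.
\]
For fixed $Y$ the map $(t,s)\mapsto(b,w)$ is a bijection of
$\F^{N-1}\times\R$. Since $T$ is triangular with diagonal
$h_1,\dots,h_{N-1}$, we have $\dd b\,\dd w=(\det V)^{\beta/2}\,\dd t\,\dd s$.
The quadratic form of $W$ at $(u,\lambda)\in\F^{N-1}\times\F$ is
$\|Tu+t\lambda\|^2+s|\lambda|^2$, so $W\in\mathcal P_N$ exactly when $s>0$.
In that case $\det W=s\det V$, by \eqref{bh} and \eqref{gram}. Polar
coordinates for $z$ now give
\begin{align*}
\int_{\F^n}f(M^\dagger M)\,\dd x
&=\frac{\sigma_{\beta(n-N+1)}}2\int_{\F^{N-1}}\int_0^\infty
f(W)\,s^{a_N}\,\dd s\,\dd t\\
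&=\frac{\sigma_{\beta(n-N+1)}}{2(\det V)^{a_N+\beta/2}}
\int_{W\in\mathcal P_N}f(W)\,(\det W)^{a_N}\,\dd b\,\dd w.
\end{align*}
The last expression depends on $Y$ only through $V$, so the induction
hypothesis applies to its integral over $Y$. Since $a_N+\beta/2=a_{N-1}$ the
powers of $\det V$ cancel, and $(\dd V)\,\dd b\,\dd w=(\dd W)$ gives
\eqref{wis}.
\end{proof}

\subsection{Moments of Determinants}

The Gaussian moments which are used to fix the constant in the invariance
method are here a consequence of the formula. Let $1\le N\le k\le n$ be
integers, and let $M\in\M_{k\times N}$ have density
$\pi^{-\beta kN/2}\exp(-\sum_j\|x_j\|^2)$. Choosing
$g=\exp(-\sum_j\|x_j\|^2)$ in \eqref{inv} recovers the known evaluation (see
\cite[\S4.2]{Fo17} and the references there)
\[
\Big\langle(\det M^\dagger M)^{\beta(n-k)/2}\Big\rangle
=\frac{\pi^{\beta(n-k)N/2}}{c_N}
=\prod_{j=1}^N\frac{\Gamma(\beta(n-j+1)/2)}{\Gamma(\beta(k-j+1)/2)}.
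\]
For $\beta=2$, $k=N$ and $n=N+1$ this reads $\langle|\det M|^2\rangle=N!$, in
agreement with a direct expansion of the determinant.

\end{document}
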